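# Inference from voluntary samples without an instrument, under separable selection and exchangeable ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a voluntary sample with a continuous outcome and one continuous auxiliary variable that is known for the whole population. The selection probability is a product of two unknown positive functions, one of each variable. No instrument or parametric model is used. We assume instead that the population copula of the two variables is exchangeable. Under a dependence condition and a tail condition, which excludes the normal copula, the population distribution and the selection probability are identified.

We then develop an empirical likelihood estimator of the mean. Its theory assumes bounded variables, bounded ratios of selection probabilities, Sobolev smoothness $s\ge5$ of the population and a nonvanishing local dependence function. For an open dense set of dependence structures the estimator is root-$n$ normal, and it is efficient when the selection probabilities are fixed and bounded away from one. We classify the exceptional structures and show that the worst-case rate $n^{-1/2+1/(4s)}$ is minimax. One confidence interval is asymptotically valid at each population satisfying these conditions.

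## 1. Introduction

Much survey data now comes from people who choose to take part. The usual remedy for the resulting bias is to weight the volunteers so that they match the population on auxiliary variables $x$. This is justified when participation is unrelated to the outcome $y$ given $x$. Otherwise selection is nonignorable, and further assumptions are needed.

The standard assumption is a parametric propensity score (PS) model. It is usually combined with an instrument, that is, an auxiliary variable excluded from selection (Qin et al., 2002; Kott and Chang, 2010; Wang et al., 2014). Kim and Morikawa (2023) construct empirical likelihood (EL) weights for voluntary samples on this basis. To reduce the risk of misspecification, they suggest the model $\operatorname{logit}\pi=g(x)+\phi y$ of Kim and Yu (2011), with $g$ unspecified. That model alone does not identify $\phi$. The theory of Shao and Wang (2016) and Lee et al. (2026) keeps both an instrument and the linear term in $y$.

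Either restriction can be removed at a price. The dependence on $y$ can be left free if there is an instrument satisfying a completeness or range condition (D'Haultfœuille, 2010; Li et al., 2023). Zhang et al. (2016) use independent regression errors, with selection depending on $y$ alone. Miao et al. (2016) avoid an instrument by using parametric outcome laws, and Feldman et al. (2024) use a normal copula with known outcome quantiles. The additive nonignorable model of Hirano et al. (2001) leaves the effects of both $x$ and $y$ free; see also Franguridi and Kapteyn (2026). However, it requires a refreshment sample to supply the distribution of $y$, which is what a voluntary survey sets out to learn.

In this paper we take the additive nonignorable model with the log link and replace the refreshment sample by a symmetry: the population ranks of $x$ and $y$ are exchangeable. The copula, the two marginal distributions and the two selection functions are all unknown. We prove identification under two conditions on the odds ratios. For smooth populations on a bounded range, with nonvanishing local dependence and bounded selection ratios, we determine exactly when the information bound for the mean is finite. A single EL estimator attains this bound when it is finite and attains the minimax rate over the whole class. The selection functions need no smoothness. We know of no earlier root-$n$ result for this selection model that uses neither an instrument, a parametric component nor outside information on $y$.

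Several ingredients are classical. The invariance of odds ratios under separable selection is used by Liang and Qin (2000) and Qian and Xie (2021) to estimate association parameters. Our likelihood is that of the odds ratio models of Chen (2007) and Osius (2009). Our restriction is the quasi-symmetry of Caussinus (1965), after an unknown change of scale. Ghanem et al. (2022) use exchangeability to study attrition, together with a response rule that is itself symmetric. The new step here is to recover the unknown change of scale, and hence the distribution of $y$, from the odds ratios.

Section 2 states the model and Section 3 treats identification. Section 4 presents the estimator and its optimality. Section 5 works through an example, Section 6 covers a logistic PS model, and Section 7 concludes. Proofs are in the Appendix.

## 2. Basic setup

Let $(x_i,y_i,\delta_i)$, $i\in U=\{1,\dots,N\}$, be independent copies of $(X,Y,\delta)$. The voluntary sample is $S=\{i:\delta_i=1\}$, of size $n$. We observe $(x_i,\delta_i)$ on $U$ and $y_i$ on $S$. The parameter is $\theta=E\{m(Y)\}$ for a known, nonconstant $C^1$ function $m$. The choice $m(y)=y$ gives the mean.

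The pair $(X,Y)$ has a density $f$ that is positive on a product of two open intervals and zero elsewhere. Let $F$ and $G$ be the marginal distribution functions, and let $c$ be the density of $(F(X),G(Y))$. Put $W=P(\delta=1)$. The model has two assumptions.

**(M1)** $\pi(x,y)=P(\delta=1\mid x,y)=W a(x)b(y)$ for positive measurable functions $a$ and $b$.

**(M2)** $c(u,v)=c(v,u)$.

Assumption (M1) holds, for example, if being reached depends on $x$ and agreeing to respond depends on $y$. It contains ignorable selection, where $b$ is constant, and the instrument model, where $a$ is constant.

With $T=F^{-1}\circ G$, assumption (M2) says that $(X,T(Y))$ is exchangeable. It holds when $X$ and $Y$ are parallel measurements of a latent trait on different unknown scales. It also holds when $X$ is the outcome at an earlier census and ranks follow a stationary reversible process. It places no restriction on $G$.

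## 3. Identification under a separable PS model

For compact intervals $I=[u,u']$ and $I'=[v,v']$ in $(0,1)$, define the log odds ratio
$$
\Gamma(I\times I')=\log\frac{c(u,v)\,c(u',v')}{c(u,v')\,c(u',v)} .
$$
We use two conditions on the true copula.

**(I1)** The density $c$ is continuous and positive on $(0,1)^2$. Every open interval contains $I$ and $I'$ with $\Gamma(I\times I')\neq0$.

**(I2)** $\Gamma(I_k\times I_k')\to0$ whenever the rectangles shrink to a point $(u,v)\in[0,1]^2$ with $u\ne v$.

**Theorem 1.** *Suppose that $(f,\pi)$ satisfies (M1), (M2), (I1) and (I2). If $(\tilde f,\tilde\pi)$ belongs to the model of Section 2 and gives the same distribution of the observed data, then $(\tilde f,\tilde\pi)=(f,\pi)$ almost everywhere on the support.*

The proof is in Appendix A. Condition (I2) allows tail dependence at $(0,0)$ and $(1,1)$. The Frank, Clayton and Gumbel copulas with positive dependence satisfy both conditions.

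Neither condition can be dropped. Under independence, $b$ and $G$ cannot be separated. For a bivariate normal population, shifting the mean of $Y$ multiplies $f$ by the exponential of an affine function, which rapidly decreasing $a$ and $b$ can absorb.

For estimation we use stronger conditions. Let $H^s$ be the $L^2$ Sobolev space of integer order $s\ge5$. For a function on $[0,1]^2$, let $\mathcal C$ denote double centering, which removes its Lebesgue mean in each argument.

**(C1)** Both variables have range $[0,1]$, $T\in H^s$ and $T'>0$ on $[0,1]$. The density of $(X,T(Y))$ is $\exp\{\lambda(u,v)+\chi(u)+\chi(v)\}$, where $\lambda=\mathcal C\lambda\in H^s$ is symmetric and $\chi$ is Lipschitz.

**(C2)** The local dependence function $\gamma=\partial_1\partial_2\lambda$ (Holland and Wang, 1987) has no zero on $[0,1]^2$.

**(C3)** The functions $\log a$ and $\log b$ are bounded. Only $W$ may depend on $N$, and $NW\to\infty$.

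Condition (C2) is a strict monotone likelihood ratio property. Under (C1), $\lambda\in C^3$ and the density $f_X$ of $X$ is positive and Lipschitz. Let $\mathcal P(s,K)$ be the set of such laws for which
$$
\|\lambda\|_{H^s},\ \|T\|_{H^s},\ \|\chi\|_\infty+\|\chi'\|_\infty,\ \|1/T'\|_\infty,\ \|1/\gamma\|_\infty,\ \|\log a\|_\infty,\ \|\log b\|_\infty
$$
are all less than $K$.

Call a function of the form $\alpha(x)+\beta(y)$ additive. Up to an additive function, the log density of the volunteers is $L(x,y)=\lambda(x,T(y))$. The volunteers therefore identify
$$
\Omega L(x,y)=L(x,y)-L(x,0)-L(0,y)+L(0,0).
$$
Symmetry of $\lambda$ gives
$$
\Omega L(T(y),1)=\Omega L(1,y). \tag{1}
$$
By (C2), $\Omega L(\cdot,1)$ is strictly monotone, so (1) determines $T$. The census then gives $\theta=E\{m(T^{-1}(X))\}$.

Equation (1) uses only the edges of the square. The attainable precision depends on what the interior adds. To first order, replacing $T$ by $T+t\zeta(T)$ changes $\gamma$ by $t\,\partial_v\{\zeta(v)\gamma(u,v)\}$. The unknown $\lambda$ can absorb this change exactly when it is symmetric:
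$$
\partial_v\{\zeta(v)\gamma(u,v)\}=\partial_u\{\zeta(u)\gamma(u,v)\}\quad\text{on }[0,1]^2. \tag{2}
$$
Let $\mathcal N$ be the space of $C^1$ solutions $\zeta$ of (2).

**Theorem 2.** *Assume (C1) and (C2).*

*(a) The dimension of $\mathcal N$ is at most two. A nonzero member of $\mathcal N$ has at most one zero in $[0,1]$.*

*(b) $\mathcal N\ne\{0\}$ if and only if, for some $\Phi\in C^2$ with $\Phi'>0$, the ratio $\gamma(u,v)/\{\Phi'(u)\Phi'(v)\}$ has one of two forms. Either it is a function of $\Phi(u)+\Phi(v)$, or it is a function of $\Phi(u)\Phi(v)$ on each region where the signs of $\Phi(u)$ and $\Phi(v)$ are constant.*

*(c) Among the $\lambda$ allowed by (C1) and (C2), those with $\mathcal N=\{0\}$ form an open dense set in the $H^s$ norm.*

The proof is in Appendix B. We call $\theta$ *regular* if
$$
\int_0^1 m'(y)\,f_X(T(y))\,\zeta(T(y))\,dy=0\quad\text{for every }\zeta\in\mathcal N. \tag{3}
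$$
Outside the class described in part (b), every $\theta$ is regular.

## 4. Empirical likelihood method

From now on the true value of $\eta=(\lambda,T)$ is written $\eta_0=(\lambda_0,T_0)$. We use splines of degree $s$ with simple knots on $J=\lceil n^{1/(2s)}\rceil$ equal intervals. Let $\Theta_J$ consist of the pairs in which $\lambda=\mathcal C\lambda$ is a symmetric tensor product spline, $T$ is a spline, and
$$
T(0)=0,\quad T(1)=1,\quad T'\ge 1/M,\quad \|T\|_{C^2}\le M,\quad \|\lambda\|_{C^2}\le M .
$$
The constant $M$ is fixed and large enough that $\eta_0$ satisfies these inequalities with $M/2$ in place of $M$. One value of $M$ serves all of $\mathcal P(s,K)$.

We put mass $p_{ij}$ on each point $(x_i,y_j)$, $i,j\in S$, and define the profile log EL
$$
\ell_n(\eta)=\max_{\alpha,\beta}\Big\{\frac1n\sum_{i\in S}\log p_{ii}\;:\;p_{ij}=e^{\alpha_i+\beta_j+\lambda(x_i,T(y_j))},\ \sum_{i,j\in S}p_{ij}=1\Big\}. \tag{4}
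$$
The maximum is found by raking an $n\times n$ table to uniform margins. The multipliers absorb $a$ and $b$, so these functions are never modelled or smoothed.

Let $\hat\eta=(\hat\lambda,\hat T)$ maximize $\ell_n$ over $\Theta_J$. The estimator is
$$
\hat\theta=\theta_N(\hat T),\qquad \theta_N(T)=\frac1N\sum_{i\in U}m\{T^{-1}(x_i)\}.
$$
For variance estimation, let $(\hat\lambda_1,\hat T_1)$ maximize $\ell_n(\eta)+n^{-1/2}\theta_N(T)$ over $\Theta_J$, and put
$$
\hat V=\frac1{N^2}\sum_{i\in U}\big[m\{\hat T^{-1}(x_i)\}-\hat\theta\big]^2+\frac{\theta_N(\hat T_1)-\hat\theta}{\sqrt n}.
$$
The second term measures the curvature of the profile likelihood, in the spirit of Murphy and van der Vaart (1999).

**Theorem 3.** *Assume (M1), (M2) and (C1)–(C3). There are functions $\varphi_J(x,y)$, with zero conditional mean given either variable among the volunteers, such that*
$$
\hat\theta-\theta=\frac1N\sum_{i\in U}\big[m\{T_0^{-1}(x_i)\}-\theta\big]+\frac1n\sum_{i\in S}\varphi_J(x_i,y_i)+o_p\Big(\frac{\sigma_J}{\sqrt n}\Big), \tag{5}
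$$
*where $\sigma_J^2=E(\varphi_J^2\mid\delta=1)$. Moreover, the following statements hold.*

*(a) Whether or not $\theta$ is regular, $(\hat\theta-\theta)/\hat V^{1/2}\to N(0,1)$ in distribution.*

*(b) If $\theta$ is regular, then $\sigma_J^2\to\sigma^2\in(0,\infty)$, so $\hat\theta$ is root-$n$ consistent. If also $W$ is fixed and $\sup\pi<1$, then*
$$
\sqrt N(\hat\theta-\theta)\to N\big(0,\ \operatorname{Var}\{m(Y)\}+\sigma^2/W\big),
$$
*and this variance is the semiparametric efficiency bound.*

*(c) If $\theta$ is not regular, then $\sigma_J^2\asymp J$. In all cases $\hat\theta-\theta=O_p(n^{-1/2+1/(4s)})$, uniformly over $\mathcal P(s,K)$.*

If $W\to0$, part (a) also holds with the finite population mean $N^{-1}\sum_{i\in U} m(y_i)$ in place of $\theta$, because the two differ by $o_p(n^{-1/2})$.

The slower rate in part (c) cannot be improved.

**Theorem 4.** *Let $P_0\in\mathcal P(s,K)$ have fixed $W$ and $\sup\pi<1$, and suppose that $\theta$ is not regular at $P_0$. Then the information bound for $\theta$ at $P_0$ is infinite. Furthermore, there are $\kappa>0$ and laws $P_N\in\mathcal P(s,K)$ converging to $P_0$ in total variation such that, for all large $N$, every estimator $\tilde\theta$ satisfies*
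$$
\max_{P\in\{P_0,P_N\}}P\big\{|\tilde\theta-\theta(P)|\ge\kappa N^{-1/2+1/(4s)}\big\}\ge\frac14 .
$$

Theorems 3 and 4 are proved in Appendices C and D. The use of sieve representers follows Shen (1997) and Chen and Liao (2014). The treatment of the raking multipliers by strong concavity follows Rigollet and Stromme (2022).

## 5. An illustrative example

Let $\gamma(u,v)=\vartheta_1+\vartheta_2(u^2+v^2)$, with $\vartheta_1>0$ and $\vartheta_2\ge0$. The functions $T$, $\chi$, $a$ and $b$ are arbitrary subject to (C1) and (C3).

If $\vartheta_2=0$, the association is that of a truncated bivariate normal law. Equation (2) reads $\zeta'(u)=\zeta'(v)$, so $\mathcal N$ consists of the affine functions. Here $L$ equals $\vartheta_1xT(y)$ up to an additive function. A shift of $T$ is absorbed by $a$, and a rescaling by $\vartheta_1$. Only the endpoint values of $T$ rule these changes out.

Taking $\zeta=1$ in (3) shows that the mean is not regular in this case. By Theorems 3 and 4, for large $K$ the minimax rate for the mean over $\mathcal P(s,K)\cap\{W\ge1/4\}$ is therefore exactly $N^{-1/2+1/(4s)}$.

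Now let $\vartheta_2>0$. Put $B_1=\vartheta_2\zeta'$ and $B_2(v)=\{(\vartheta_1+\vartheta_2v^2)\zeta(v)\}'$. Equation (2) becomes
$$
u^2B_1(v)+B_2(v)=v^2B_1(u)+B_2(u).
$$
Setting $u=0$ gives $B_2(v)=B_2(0)+B_1(0)v^2$. Substituting back shows that $B_1(v)-B_1(0)$ is proportional to $v^2$, so $\zeta=z_0+z_1v+z_3v^3$. The formula for $B_2$ then requires
$$
2\vartheta_2z_0v+(2\vartheta_2z_1+3\vartheta_1z_3)v^2+5\vartheta_2z_3v^4=0 .
$$
Hence $\zeta=0$, and every moment of $Y$ is root-$n$ estimable.

Some familiar families are exceptional. For the Frank copula with parameter $\vartheta>0$ and uniform $X$, the product form in Theorem 2(b) holds with $\Phi(u)=1-e^{-\vartheta u}$. The corresponding solution $\zeta=\Phi/\Phi'$ is nonnegative, so the mean is identified but not regular.

## 6. Extension to a logistic PS model

Suppose that $\operatorname{logit}\pi(x,y)=g_1(x)+g_2(y)$, with both functions unknown. This contains the semiparametric model in Section 7 of Kim and Morikawa (2023). The ratio of the volunteer density to the nonvolunteer density is then separable, and the distribution of $X$ among nonvolunteers is observed.

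Assume now that (M2), (I1) and (I2) hold for the *nonvolunteers*. Appendix A uses only the separability of the density ratio and the known marginal of $X$. It therefore identifies the nonvolunteer density, and with it the population and $\pi$.

If the nonvolunteer law also satisfies (C1) and (C2), and $g_1$ and $g_2$ are fixed and bounded, then (5) holds for $E\{m(Y)\mid\delta=0\}$ with averages over $U$ replaced by averages over $U\setminus S$. Indeed, the proof of (5) uses the census only as a random sample from $F$ whose size is at least a constant multiple of $n$. In the regular case,
$$
\frac1N\Big[\sum_{i\in S}m(y_i)+\sum_{i\in U\setminus S}m\{\hat T^{-1}(x_i)\}\Big]
$$
is thus root-$n$ consistent for $\theta$.

## 7. Concluding remarks

Under separable selection and the conditions above, exchangeability of ranks can take the place of both an instrument and a parametric PS model. The assumptions are also refutable: once (1) has determined $T$, the function $\Omega L(u,T^{-1}(v))$ must be symmetric on the whole square.

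The results have limits. A normal population need not be identified, and we expect large variances near the exceptional class of Theorem 2. The estimation theory covers one auxiliary variable and known bounded ranges. The coverage statement is pointwise in the population. The outer maximization over $\Theta_J$ is not concave, and we have not studied its numerical or finite-sample behaviour.

## Appendix

### A. Proof of Theorem 1

Equality of the observed laws gives $\tilde F=F$ and $\tilde\pi\tilde f=\pi f$. In particular, the supports agree. Put $\tau=G\circ\tilde G^{-1}$, which extends to an increasing homeomorphism of $[0,1]$. By (M1), for some finite measurable $\alpha$ and $\beta$,
$$
\tilde c(u,v)=e^{\alpha(u)+\beta(v)}c(u,\tau v)\quad\text{almost everywhere}. \tag{6}
$$
Symmetry of $\tilde c$ gives $\Gamma(I\times\tau I')=\Gamma(I'\times\tau I)$ for almost all choices of endpoints, and hence for all by continuity. By symmetry of $c$, the right side equals $\Gamma(\tau I\times I')$. Iterating,
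$$
\Gamma(I\times I')=\Gamma(\tau^kI\times\tau^{-k}I'),\qquad k\ge1. \tag{7}
$$

Suppose that $\tau$ is not the identity, and let $(u_0,u_1)$ be a component of $\{u:\tau u\ne u\}$. On compact subsets of this interval, $\tau^k$ converges uniformly to one endpoint and $\tau^{-k}$ to the other. For $I,I'\subset(u_0,u_1)$, the rectangles in (7) therefore shrink to $(u_0,u_1)$ or $(u_1,u_0)$, a point off the diagonal. Condition (I2) gives $\Gamma(I\times I')=0$, contrary to (I1). Thus $\tilde G=G$.

Since $c$ and $\tilde c$ have the same margins,
$$
\iint\{\tanh\alpha(u)+\tanh\beta(v)\}(\tilde c-c)\,du\,dv=0 .
$$
By (6), both factors have the sign of $\alpha(u)+\beta(v)$. So this sum vanishes almost everywhere. Hence $\tilde f=f$, and then $\tilde\pi=\pi$. ∎

We also check the examples named after the theorem. They are analytic and differ from independence, which gives (I1). For (I2), it suffices that near each off-diagonal point $\log c$ extends continuously after an additive function is subtracted.

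For the Frank copula this is immediate. For the Clayton copula the nonadditive part is a multiple of $\log(u^\vartheta+v^\vartheta-u^\vartheta v^\vartheta)$, which is continuous except at $(0,0)$. For the Gumbel copula with $\vartheta>1$, it is
$$
\Psi(w)=-w+(1-2\vartheta)\log w+\log(w+\vartheta-1),\qquad w=\{(-\log u)^\vartheta+(-\log v)^\vartheta\}^{1/\vartheta}.
$$
This is continuous where $0<w<\infty$. Also $\Psi(w)-\Psi(-\log u)\to0$ as $u\to0$ with $v$ bounded away from zero, and symmetrically in $v$.

### B. Proof of Theorem 2

(a) Set $u=0$ in (2) and integrate in $v$. This gives $\zeta=\zeta(0)\zeta_1+\zeta'(0)\zeta_2$, where
$$
\zeta_1(v)=\frac{\gamma(0,0)+\int_0^v\partial_1\gamma(0,w)\,dw}{\gamma(0,v)},\qquad
\zeta_2(v)=\frac{\int_0^v\gamma(0,w)\,dw}{\gamma(0,v)} .
$$
So $\dim\mathcal N\le2$. If $\zeta(u_0)=0$, the same calculation at $u=u_0$ gives
$$
\zeta(v)=\zeta'(u_0)\,\frac{\int_{u_0}^v\gamma(u_0,w)\,dw}{\gamma(u_0,v)} . \tag{8}
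$$
Hence either $\zeta=0$ or $u_0$ is its only zero.

(b) Under the change of scale $p=\Phi(u)$, $q=\Phi(v)$, put
$$
\tilde\gamma(p,q)=\frac{\gamma(u,v)}{\Phi'(u)\Phi'(v)},\qquad\tilde\zeta(p)=\Phi'(u)\zeta(u).
$$
By the chain rule, (2) holds for $(\zeta,\gamma)$ if and only if it holds for $(\tilde\zeta,\tilde\gamma)$.

Let $0\ne\zeta\in\mathcal N$. If $\zeta$ has no zero, take $\Phi'=1/|\zeta|$. Then $\tilde\zeta$ is constant, and (2) becomes $\partial_p\tilde\gamma=\partial_q\tilde\gamma$. If $\zeta(u_0)=0$, take $\Phi(v)=\int_{u_0}^v|\gamma(u_0,w)|\,dw$. By (8), $\tilde\zeta(p)$ is proportional to $p$, and (2) becomes $p\,\partial_p\tilde\gamma=q\,\partial_q\tilde\gamma$.

The first equation says that $\tilde\gamma$ is constant on the segments $p+q=\text{const}$. The second says that it is constant on the arcs $pq=\text{const}$ in each quadrant. Conversely, the two forms give the solutions $1/\Phi'$ and $\Phi/\Phi'$.

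(c) Let $E_j$ be the difference between the two sides of (2) at $\zeta=\zeta_j$. The functions $\zeta_1,\zeta_2$ are linearly independent. So $\mathcal N=\{0\}$ if and only if the Gram determinant of $E_1,E_2$ in $L^2$ is nonzero. This determinant is continuous in $\gamma\in C^1$, which proves openness.

For density, consider $\gamma_t=(1-t)\gamma\pm t(1+u^2+v^2)$, with the sign of $\gamma$. The determinant is real analytic in $t\in[0,1]$. By Section 5 it is nonzero at $t=1$. It is therefore nonzero for arbitrarily small $t$. ∎

### C. Proof of Theorem 3

Constants $C$ depend only on $s,K,M$ and $m$. Let $P$ be the law of $(X,Y)$ given $\delta=1$. Its density is bounded above and away from zero. Given the $\delta_i$, the volunteers are a random sample from $P$, with empirical measure $P_n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\|\cdot\|_2$ for the Lebesgue norm.

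Let $\Pi$ be the projection of $L^2(P)$ onto the orthogonal complement of the additive functions. Then $\Pi g$ has zero conditional means, and
$$
\|\Pi g\|\asymp\|\mathcal Cg\|_2,\qquad \|\Pi g\|_\infty\le C\|g\|_\infty .
$$
The first relation holds because both sides are distances from the additive functions. For the second, write $g-\Pi g=\alpha+\beta$ with $\int\beta=0$. Then $\|\alpha\|_2+\|\beta\|_2\le C\|g\|$. The equations $\alpha(x)=E_P(g-\beta\mid x)$ and $\beta(y)=E_P(g-\alpha\mid y)$ give bounded versions, which we use throughout.

Let $\mathcal H$ be the Hilbert space of square integrable pairs $h=(\omega,\xi)$, where $\omega=\mathcal C\omega$ is symmetric on $[0,1]^2$ and $\xi$ is a function on $[0,1]$. Let $\mathcal H_J$ be its subspace of spline pairs with $\xi(0)=\xi(1)=0$. Define
$$
\dot Lh=\omega(x,T_0y)+\xi(y)\,\partial_2\lambda_0(x,T_0y),\qquad A=\Pi\dot L,\qquad
\dot\theta(h)=-\int_0^1 m'\,f_X(T_0)\,\xi\,dy .
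$$
For $\eta\in\Theta_J$, put
$$
\Delta_\eta=\lambda(x,Ty)-\lambda_0(x,T_0y),\qquad R_\eta=\Delta_\eta-\dot L(\eta-\eta_0).
$$
With $(\omega,\xi)=\eta-\eta_0$, Taylor's theorem gives
$$
R_\eta=\xi(y)\int_0^1\partial_2\omega\{x,T_0(y)+t\xi(y)\}\,dt+O\{\xi(y)^2\}. \tag{9}
$$

We use the norm
$$
|h|_J=J^{-1/2}\|\xi\|_\infty+J^{-1}\|\omega\|_\infty+J^{-1}\|\partial_2\omega\|_2+J^{-3}\|h\|_{C^2}
$$
and standard facts about splines (Schumaker, 2007). The inverse inequalities give $|h|_J\le C\|h\|_2$ for all spline pairs. There is also a local linear projector $I_J$ onto the splines, bounded in $L^2$ uniformly in $J$, with
$$
\|I_Jh\|_{C^2}+J^2\|h-I_Jh\|_\infty\le C\|h\|_{C^2},\qquad
\|h-I_Jh\|_2+|h-I_Jh|_J\le CJ^{-s}\|h\|_{H^s}.
$$
For fixed $h\in H^s$ the last bound is $o(J^{-s})$, because the splines have degree $s$ and smooth functions are dense in $H^s$.

Apply $\mathcal C$ to the first component of $I_J\eta_0$, and reset the two end B-spline coefficients of the second component to $0$ and $1$. For large $J$ this gives $\eta_J\in\Theta_J$. The error $\bar h=\eta_J-\eta_0$ satisfies
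$$
\|\bar h\|_2+|\bar h|_J\le Cn^{-1/2},\qquad \|\bar h\|_2=o(n^{-1/2})\ \text{ for fixed }\eta_0. \tag{10}
$$

**Lemma 1.** *The range of $A$ is closed. Its kernel consists of $C^2$ pairs, and $(\omega,\xi)\mapsto\xi\circ T_0^{-1}$ maps the kernel one-to-one onto $\mathcal N$. For $J\ge C$,*
$$
|h|_J\le C\|Ah\|,\qquad h\in\mathcal H_J. \tag{11}
$$

*Proof.* Put $\zeta=\xi\circ T_0^{-1}$ and $g=\omega+\mathcal C\{\zeta(v)\partial_2\lambda_0(u,v)\}$. A change of variable gives $\|g\|_2\asymp\|Ah\|$. Since $\omega$ is symmetric,
$$
g(u,v)-g(v,u)=\zeta(v)\partial_2\lambda_0(u,v)-\zeta(u)\partial_1\lambda_0(u,v)-\nu(u)+\nu(v), \tag{12}
$$
where $\nu(u)=\int\zeta(v)\partial_2\lambda_0(u,v)\,dv$.

Multiply (12) by $u-1/2$ and integrate in $u$. The term $\nu(v)$ disappears. The coefficient of $\zeta(v)$ is
$$
q(v)=\int(u-\tfrac12)\partial_2\lambda_0(u,v)\,du=\tfrac12\int u(1-u)\gamma(u,v)\,du,
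$$
which is $C^2$ and bounded away from zero. So $\|\zeta-\zeta^\circ\|_2\le C\|g\|_2$, where
$$
\zeta^\circ(v)=q(v)^{-1}\int(u-\tfrac12)\{\zeta(u)\partial_1\lambda_0(u,v)+\nu(u)\}\,du .
$$
Define $h^\circ=(\omega^\circ,\xi^\circ)$ by $\omega^\circ=-\mathcal C\{\zeta^\circ(v)\partial_2\lambda_0\}$ and $\xi^\circ=\zeta^\circ\circ T_0$. Then
$$
\|h^\circ\|_{C^2}\le C\|\xi\|_2,\qquad\|h-h^\circ\|_2\le C\|Ah\|. \tag{13}
$$
Thus $A$ is bounded below up to a compact operator, so its range is closed.

If $Ah=0$, then $h=h^\circ\in C^2$ and $\mathcal C\{\zeta(v)\partial_2\lambda_0\}=-\omega$ is symmetric. A doubly centered function is symmetric if and only if its mixed derivative is symmetric, which here is equation (2). The same equivalence gives a unique kernel element for each $\zeta\in\mathcal N$.

Next we show that
$$
\|\xi\|_2\le C\{\|Ah\|+|\xi^\circ(0)|+|\xi^\circ(1)|\}. \tag{14}
$$
Otherwise there are laws in $\mathcal P(s,K)$ and pairs $h_k$ with $\|\zeta_k\|_2=1$ for which the expression in braces tends to zero. By compact embedding and (13), along a subsequence the functions $\lambda_0$ converge in $C^3$ and $\zeta_k^\circ$ converges in $C^1$ to some $\zeta$. Also $\zeta_k\to\zeta$ in $L^2$. Passing to the limit in (12) shows that $\zeta$ solves (2) for the limiting $\gamma$, which has no zero. But $\|\zeta\|_2=1$ and $\zeta(0)=\zeta(1)=0$, contrary to (8).

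Finally, let $h\in\mathcal H_J$ and write $h=I_Jh^\circ+I_J(h-h^\circ)$. By (13) and the inverse inequalities, $|I_J(h-h^\circ)|_J\le C\|Ah\|$. Because $\xi$ vanishes at both endpoints,
$$
|\xi^\circ(0)|+|\xi^\circ(1)|\le2\|\xi^\circ-I_J\xi^\circ\|_\infty+2\|I_J(\xi-\xi^\circ)\|_\infty
\le CJ^{-2}\|\xi\|_2+CJ^{1/2}\|Ah\|.
$$
For large $J$, (14) now gives $\|\xi\|_2\le CJ^{1/2}\|Ah\|$. Hence $|I_Jh^\circ|_J\le CJ^{-1/2}\|h^\circ\|_{C^2}\le C\|Ah\|$, which proves (11). ∎

**Lemma 2.** *For every $\eta\in\Theta_J$, $\|A(\eta-\eta_0)\|\le C\|\Pi\Delta_\eta\|$.*

*Proof.* Put $z=\|\Pi\Delta_\eta\|\le C$ and $(\omega,\xi)=\eta-\eta_0$. We use two interpolation inequalities on the square:
$$
\|g\|_\infty\le C\|g\|_2^{2/3}\|g\|_{C^2}^{1/3},\qquad
\|\partial_2g\|_\infty\le C\|g\|_\infty^{1/2}\|g\|_{C^2}^{1/2}.
$$
The first, applied to $\mathcal C\Delta_\eta$, gives $\|\Omega\Delta_\eta\|_\infty\le Cz^{2/3}$.

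Identity (1) holds for both $\eta$ and $\eta_0$. Therefore
$$
\Omega\lambda_0(Ty,1)-\Omega\lambda_0(T_0y,1)=\Omega\Delta_\eta(1,y)-\Omega\Delta_\eta(Ty,1).
$$
By (C2), the derivative of $\Omega\lambda_0(\cdot,1)$ is bounded away from zero. So $\|\xi\|_\infty\le Cz^{2/3}$. Next,
$$
\Omega\omega(x,Ty)=\Omega\Delta_\eta(x,y)+\Omega\lambda_0(x,T_0y)-\Omega\lambda_0(x,Ty).
$$
Since $T$ is onto and $\omega=\mathcal C\Omega\omega$, we obtain $\|\omega\|_\infty\le Cz^{2/3}$. The second interpolation inequality gives $\|\partial_2\omega\|_\infty\le Cz^{1/3}$. Now (9) yields $\|R_\eta\|_\infty\le Cz$, and $A(\eta-\eta_0)=\Pi\Delta_\eta-\Pi R_\eta$. ∎

For a bounded function $\Delta$, let $D_n(\Delta)$ be the change in the maximum (4) when $\lambda_0(x,T_0y)$ is replaced by $\lambda_0(x,T_0y)+\Delta$. Thus $D_n(\Delta_\eta)=\ell_n(\eta)-\ell_n(\eta_0)$. The functional $D_n$ is 2-Lipschitz in the supremum norm.

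**Lemma 3.** *Fix $\Delta$ with $d=\|\Delta\|_\infty\le C$. Put $\psi=\Pi\Delta$, $z=\|\psi\|$ and $\epsilon=(t/n)^{1/2}$, where $1\le t\le n$. With probability at least $1-Cne^{-t}$,*
$$
|P_n\psi|\le C\epsilon(z+d\epsilon), \tag{15}
$$
$$
D_n(\Delta)\le C\epsilon^2-z^2/C, \tag{16}
$$
$$
|D_n(\Delta)-P_n\psi+z^2/2|\le C(d+\epsilon)(z+\epsilon)^2. \tag{17}
$$

*Proof.* Inequality (15) is Bernstein's inequality. Let $r$ be the density of $P$ with respect to the product of its margins. Write $g_{ij}=g(x_i,y_j)$ and $Q_ng=n^{-2}\sum_{i,j}r_{ij}g_{ij}$. The following bounds hold with the stated probability. In each, the diagonal terms $i=j$ are absorbed because $1/n\le\epsilon^2$.

(i) All row and column means of $r_{ij}-1$ are $O(\epsilon)$, and those of $r_{ij}\psi_{ij}$ are $O(d\epsilon)$. This is Hoeffding's inequality, applied conditionally on the unit that defines the row or column.

(ii) $|Q_n\psi^2-z^2|\le Cd\epsilon(z+d\epsilon)$. This is Bernstein's inequality for U-statistics (Hoeffding, 1963). The kernel has mean $z^2$, bound $Cd^2$ and variance at most $Cd^2z^2$.

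(iii) $|Q_n\psi|\le Cd\epsilon^2$. The kernel $r\psi$ has zero mean in each argument. For such a bounded kernel $k$, Arcones and Giné (1993, Proposition 2.3) give $|\sum_{i\ne j}k_{ij}|\le C\|k\|_\infty nt$ outside an event of probability $Ce^{-t}$.

The functions $\log r$ and $\lambda_0(x,T_0y)$ differ by an additive function. Optimizing over a constant to remove the constraint in (4), we obtain
$$
D_n(\Delta)=\max_w\Lambda(\psi+w)-\max_w\Lambda(w),\qquad\Lambda(g)=P_ng-Q_n(e^g-1).
$$
Here $w_{ij}=\alpha_i+\beta_j$ with $\sum_j\beta_j=0$. Put $|w|^2=n^{-2}\sum w_{ij}^2=n^{-1}\sum(\alpha_i^2+\beta_i^2)$.

Since $P_nw=n^{-2}\sum w_{ij}$, the objective is coercive in $w$ and the first maximum is attained. The maximizer satisfies
$$
e^{-\alpha_i}=\frac1n\sum_jr_{ij}e^{\psi_{ij}+\beta_j},\qquad
e^{-\beta_j}=\frac1n\sum_ir_{ij}e^{\psi_{ij}+\alpha_i}. \tag{18}
$$
The second equation bounds all differences $\beta_j-\beta_{j'}$. Hence $\beta$, and then $\alpha$, is bounded by $C$.

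By (i), every $w$ satisfies
$$
|(P_n-Q_n)w|\le C\epsilon|w|,\qquad|Q_n(\psi w)|\le Cd\epsilon|w|. \tag{19}
$$
On a bounded range, $e^g-1\ge g+g^2/C$. Combining this with (15), (ii), (iii) and (19) gives, at the maximizer,
$$
\Lambda(\psi+w)\le C\epsilon^2-(z^2+|w|^2)/C .
$$
Since $\max_w\Lambda(w)\ge\Lambda(0)=0$, this proves (16).

The maximizer also satisfies $\Lambda(\psi+w)\ge\Lambda(\psi)\ge-C(z+\epsilon)^2$. So $|w|\le C(z+\epsilon)$. Then (18) and (i) give $\max|w_{ij}|\le C(d+\epsilon)$. The same argument with $\Delta=0$ shows that the maximizer of $\Lambda(w)$ obeys both bounds.

For every $w$ obeying these two bounds,
$$
\begin{aligned}
\Lambda(\psi+w)-\Lambda(w)&=P_n\psi-Q_n\{e^w(e^\psi-1)\}\\
&=P_n\psi-Q_n(\psi+\psi w+\psi^2/2)+O\{(d+\epsilon)Q_n(\psi^2+w^2)\}.
\end{aligned}
$$
By (ii), (iii) and (19), this equals $P_n\psi-z^2/2+O\{(d+\epsilon)(z+\epsilon)^2\}$. Both maxima are attained among these $w$, so (17) follows. ∎

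We now prove the theorem in four steps.

*Step 1: localization.* The set $\Theta_J$ is bounded and has dimension $O(J^2)$. It has an $n^{-2}$-net in the supremum norm with at most $\exp(CJ^2\log n)$ points. Apply Lemma 3 to $\Delta_\eta$ and $R_\eta$ at each net point, with $t$ a large multiple of $J^2\log n$. Both functions are Lipschitz in $\eta$. So, with probability tending to one, (15)–(17) hold for them throughout $\Theta_J$, up to $O(n^{-2})$, with
$$
\epsilon\asymp J(\log n/n)^{1/2}.
$$
Since $s\ge5$, we have $J=O(n^{1/10})$. Therefore
$$
J^3\epsilon\to0,\qquad\sqrt n\,J\epsilon^2\to0,\qquad nJ^{3/2}\epsilon^3\to0. \tag{20}
$$

For $k\in\{0,1\}$, let $\eta^{(k)}=(\lambda^{(k)},T^{(k)})$ maximize $\ell_n+kn^{-1/2}\theta_N$. Thus $T^{(0)}=\hat T$ and $T^{(1)}=\hat T_1$. Put $\hat h=\eta^{(k)}-\eta_J\in\mathcal H_J$ and $z=\|\Pi\Delta_{\eta^{(k)}}\|$. Lemma 2 and (10) give $\|A\hat h\|\le C(z+\epsilon)$.

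The map $\theta_N$ is Lipschitz in the supremum norm on $\Theta_J$. By (11), it changes by at most $CJ^{1/2}(z+\epsilon)$ between $\eta_J$ and $\eta^{(k)}$. Also $D_n(\Delta_{\eta_J})\ge-C\epsilon^2$, by (10), (15) and (17). Comparing the criterion at these two points and using (16) gives $z^2\le C\epsilon(z+\epsilon)$. Hence, for a constant $C_1$,
$$
\hat h\in\mathcal B=\{h\in\mathcal H_J:\|Ah\|\le C_1\epsilon\}.
$$

*Step 2: quadratic approximation.* Let $h\in\mathcal B$, $\eta=\eta_J+h$ and $(\omega,\xi)=\eta-\eta_0$. By (10) and (11), $|\eta-\eta_0|_J\le C\epsilon$. So $\|\eta-\eta_0\|_{C^2}\to0$, and $\eta\in\Theta_J$ for large $n$.

The maps $T_0+t\xi$ in (9) have derivative at least $1/M$. A change of variable therefore gives
$$
\|R_\eta\|_2\le C\|\xi\|_\infty(\|\partial_2\omega\|_2+\|\xi\|_\infty)\le CJ^{3/2}\epsilon^2 .
$$
Also $\|R_\eta\|_\infty+\|\Delta_\eta\|_\infty\le CJ\epsilon$. Apply (17) to $\Delta_\eta$ and (15) to $R_\eta$. Uniformly on $\mathcal B$,
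$$
\ell_n(\eta)-\ell_n(\eta_0)=P_nA(\bar h+h)-\tfrac12\|A(\bar h+h)\|^2+O(J^{3/2}\epsilon^3). \tag{21}
$$
The remainder is $o(1/n)$ by (20).

Let $F_N$ be the empirical distribution function of the census. Then $\theta_N(T)=m(1)-\int m'F_N(T)\,dy$. The process $\sqrt N(F_N-F)$ is asymptotically equicontinuous, $f_X$ is Lipschitz, and $\|\xi\|_\infty^2\le CJ\epsilon^2$. Hence, uniformly on $\mathcal B$,
$$
\theta_N(T)=\theta_N(T_0)+\dot\theta(\bar h+h)+o_p(n^{-1/2}). \tag{22}
$$

*Step 3: linearization.* By (11), there is a unique $\varphi_J\in A\mathcal H_J$ with $\dot\theta(h)=\langle\varphi_J,Ah\rangle$ on $\mathcal H_J$. The same inequality gives
$$
\sigma_J=\|\varphi_J\|=\sup_{0\ne h\in\mathcal H_J}\frac{|\dot\theta(h)|}{\|Ah\|}\le CJ^{1/2},\qquad
\|\varphi_J\|_\infty\le CJ\sigma_J . \tag{23}
$$
Let $\{\psi_j\}$ be an orthonormal basis of $A\mathcal H_J$, and put $Z=\sum_j(P_n\psi_j)\psi_j$. Given the $\delta_i$, $E\|Z\|^2=O(J^2/n)$. Let $B$ be the projection of $A\bar h$ on $A\mathcal H_J$, and define $\tilde h\in\mathcal H_J$ by
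$$
A\tilde h=Z-B+kn^{-1/2}\varphi_J .
$$
Then $\|A\tilde h\|=o_p(\epsilon)$, so $\tilde h\in\mathcal B$ with probability tending to one.

By (21) and (22), the criterion on $\mathcal B$ equals a constant minus $\frac12\|A(h-\tilde h)\|^2$, up to $o_p(1/n)$. Hence $\|A(\hat h-\tilde h)\|=o_p(n^{-1/2})$. Using (22) again,
$$
\theta_N(T^{(k)})=\theta_N(T_0)+P_n\varphi_J+\frac{k\sigma_J^2}{\sqrt n}+(1+\sigma_J)\{O(\|\bar h\|_2)+o_p(n^{-1/2})\}. \tag{24}
$$

Every estimate leading to (24) is uniform over $\mathcal P(s,K)$. Together with (10) and (23), this proves the uniform rate in part (c).

For a fixed law, $\sigma_J$ is eventually bounded away from zero, because $\dot\theta\ne0$ and the spaces $\mathcal H_J$ approximate every element of $\mathcal H$. The second part of (10) now gives (5). Subtracting the cases $k=1$ and $k=0$ of (24), and using the uniform consistency of $\hat T$, gives $\hat V/V\to1$ in probability, where
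$$
V=\operatorname{Var}\{m(Y)\}/N+\sigma_J^2/n .
$$

*Step 4: the two cases.* Suppose that $\theta$ is regular. By Lemma 1, $\dot\theta$ vanishes on the kernel of $A$, and the range of $A$ is closed. So $\dot\theta(h)=\langle\varphi,Ah\rangle$ on $\mathcal H$ for a unique $\varphi\ne0$ in that range. The function $\varphi_J$ is the projection of $\varphi$ on $A\mathcal H_J$. Thus $\varphi_J\to\varphi$ in $L^2(P)$ and $\sigma_J\to\sigma=\|\varphi\|$.

Suppose instead that $\theta$ is not regular. Choose $h^0$ in the kernel of $A$ with $\dot\theta(h^0)\ne0$. Center the first component of $I_Jh^0$ and set the two end coefficients of the second to zero. Since $h^0\in C^2$, the resulting $h_J=(\omega_J,\xi_J)\in\mathcal H_J$ satisfies
$$
\begin{gathered}
\|h_J-h^0\|_2=O(J^{-1/2}),\qquad \|\omega_J\|_{C^2}+\|\xi_J\|_\infty=O(1),\\
\|\xi_J'\|_\infty=O(J),\qquad\|h_J\|_{H^s}=O(J^{s-1/2}).
\end{gathered} \tag{25}
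$$
For the last bound, the inverse inequalities give $\|I_Jh^0\|_{H^s}=O(J^{s-2})$, and each end B-spline has $H^s$ norm $O(J^{s-1/2})$. Thus $\|Ah_J\|=O(J^{-1/2})$ while $\dot\theta(h_J)\to\dot\theta(h^0)$. By (23), $\sigma_J^2\asymp J$.

For normality, condition on all $(x_i,\delta_i)$. The variables $\varphi_J(x_i,y_i)/\sigma_J$, $i\in S$, are then independent, centered and bounded by $CJ=o(\sqrt n)$. Their average conditional variance tends to one in probability, by Chebyshev's inequality. So $\sqrt nP_n\varphi_J/\sigma_J$ is asymptotically standard normal and asymptotically independent of $\sqrt N\{\theta_N(T_0)-\theta\}$.

The latter quantity has limit $N(0,\operatorname{Var}\{m(Y)\})$, because $T_0^{-1}(X)$ has the law of $Y$. In the regular case the two limits combine, since $n/(NW)\to1$. In the other case the term $P_n\varphi_J$ dominates. This proves the theorem except for efficiency, which is shown in Appendix D. ∎

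### D. Proof of efficiency and of Theorem 4

Here $W$ is fixed and $\sup\pi<1$. We first construct paths within the model.

Let $h=(\omega,\xi)\in\mathcal H\cap H^s$ with $\xi(0)=\xi(1)=0$. Let $g$ be Lipschitz with $Eg(X)=0$, and put $X'=T_0(Y)$. There is a function $\rho$ such that
$$
E\{\omega(X,X')+\rho(X)+\rho(X')\mid X\}=g(X).
$$
Indeed, the operator $\rho\mapsto\rho+E\{\rho(X')\mid X\}$ is self-adjoint, and its quadratic form is $\frac12E\{\rho(X)+\rho(X')\}^2\ge\|\rho\|_2^2/C$. The equation itself shows that $\rho$ is Lipschitz.

Multiply the density of $(X,X')$ by $\exp[t\{\omega(u,v)+\rho(u)+\rho(v)\}]$ and normalize. Combine the result with the map $T_0+t\xi$. For small $t$ this defines a population density $f_t$ satisfying (M2), with parameter $\eta_0+th$. Its $X$-marginal is $f_X\{1+tg+O(t^2)\}$.

Define $\pi_t$ by
$$
\pi_tf_t=\pi f\exp\{\Pi\Delta_{\eta_0+th}+tg(x)\}.
$$
Both $\log(f_t/f)$ and $\Pi\Delta_{\eta_0+th}$ differ from $\Delta_{\eta_0+th}$ by additive functions. Hence $\pi_t$ is separable. Also
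$$
\|\log(\pi_t/\pi)\|_\infty=O\{|t|(1+\|\xi'\|_\infty)\},
$$
so $\pi_t<1$ when this quantity is small.

The function $Ah$ has zero conditional mean given $X$ among volunteers. The observed-data likelihood ratio and the parameter along the path are therefore
$$
1+t\{g(X)+\delta Ah(X,Y)\}+O(t^2), \tag{26}
$$
$$
\theta_t=\theta+t\big[E\{m(T_0^{-1}X)g(X)\}+\dot\theta(h)\big]+O(t^2). \tag{27}
$$
The constants in all these order terms depend on $h$ and $g$ only through $\|\omega\|_{C^1}$, $\|\xi\|_\infty$ and the Lipschitz norm of $g$.

*Efficiency.* If $\theta$ is regular, (5) shows that $\hat\theta$ has influence function
$$
m(T_0^{-1}X)-\theta+\delta\varphi(X,Y)/W .
$$
Its covariance with the score in (26) equals the derivative in (27). It also lies in the closure of these scores, since $\varphi$ is in the range of $A$. It is therefore the efficient influence function for this tangent space, and $\hat\theta$ attains the convolution bound (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

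*Theorem 4.* Take $g=0$ and $h=h_J$ from (25). The information along this path is $W\|Ah_J\|^2=O(1/J)$, while $\dot\theta(h_J)$ has a nonzero limit. Hence the information bound is infinite.

Now let $J=\lceil N^{1/(2s)}\rceil$ and $t=\kappa_0J^{1/2-s}$, and let $P_N$ be the resulting law. By (25), $\|th_J\|_{H^s}=O(\kappa_0)$ and $t\|\xi_J'\|_\infty\to0$. The inequalities defining $\mathcal P(s,K)$ are strict, so $P_N\in\mathcal P(s,K)$ for small $\kappa_0$ and large $N$. Its density ratio with respect to $P_0$ tends uniformly to one.

By (26), the chi-squared divergence for one observation satisfies
$$
N\chi^2(P_N,P_0)=O\{N(t^2/J+t^4)\}=O(\kappa_0^2)+o(1).
$$
For small $\kappa_0$, the total variation distance between the two laws of the whole data set is thus at most $1/2$. By (27), $|\theta(P_N)-\theta(P_0)|>2\kappa N^{-1/2+1/(4s)}$ for some $\kappa>0$. No estimate can be within $\kappa N^{-1/2+1/(4s)}$ of both values, so the two error probabilities sum to at least $1/2$. ∎

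## References

Arcones, M. A. and E. Giné (1993). Limit theorems for U-processes. *Annals of Probability* 21, 1494–1542.

Caussinus, H. (1965). Contribution à l'analyse statistique des tableaux de corrélation. *Annales de la Faculté des Sciences de Toulouse* 29, 77–183.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63, 413–421.

Chen, X. and Z. Liao (2014). Sieve M inference on irregular parameters. *Journal of Econometrics* 182, 70–86.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Feldman, J., J. P. Reiter, and D. R. Kowal (2024). Gaussian copula models for nonignorable missing data using auxiliary marginal quantiles. arXiv:2406.03463.

Franguridi, G. and A. Kapteyn (2026). Testing selection on observables in parametric models with refreshment samples. arXiv:2608.23508.

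Ghanem, D., S. Hirshleifer, D. Kédagni, and K. Ortiz-Becerra (2022). Correcting attrition bias using changes-in-changes. arXiv:2203.12740.

Hirano, K., G. W. Imbens, G. Ridder, and D. B. Rubin (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica* 69, 1645–1659.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Holland, P. W. and Y. J. Wang (1987). Dependence function for continuous bivariate densities. *Communications in Statistics: Theory and Methods* 16, 863–876.

Kim, J. K. and K. Morikawa (2023). An empirical likelihood approach to reduce selection bias in voluntary samples. *Calcutta Statistical Association Bulletin* 75, 8–27.

Kim, J. K. and C. L. Yu (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *Journal of the American Statistical Association* 106, 157–165.

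Kott, P. S. and T. Chang (2010). Using calibration weighting to adjust for nonignorable unit nonresponse. *Journal of the American Statistical Association* 105, 1265–1275.

Lee, D., K. Morikawa, and J. K. Kim (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Li, W., W. Miao, and E. Tchetgen Tchetgen (2023). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B* 85, 913–935.

Liang, K.-Y. and J. Qin (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B* 62, 773–786.

Miao, W., P. Ding, and Z. Geng (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111, 1673–1683.

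Murphy, S. A. and A. W. van der Vaart (1999). Observed information in semi-parametric models. *Bernoulli* 5, 381–412.

Osius, G. (2009). Asymptotic inference for semiparametric association models. *Annals of Statistics* 37, 459–489.

Qian, Y. and H. Xie (2021). Simplifying bias correction for selective sampling: a unified distribution-free approach to handling endogenously selected samples. NBER Working Paper 28801.

Qin, J., D. Leung, and J. Shao (2002). Estimation with survey data under nonignorable nonresponse or informative sampling. *Journal of the American Statistical Association* 97, 193–200.

Rigollet, P. and A. J. Stromme (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory* (3rd ed.). Cambridge University Press.

Shao, J. and L. Wang (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.

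Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics* 25, 2555–2591.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, S., J. Shao, and J. K. Kim (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24, 1097–1116.

Zhang, K., J. Zhang, B. Huang, B. Schölkopf, and C. Glymour (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. In *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*.
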